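\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\EP}{{\mathcal N}}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}

\title{The High-Resolution Distortion Tradeoff for a Bivariate Gaussian Source Over a Gaussian MAC with a Finite-Capacity Conference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders each observe one component of a memoryless bivariate Gaussian source of correlation $0<\rho<1$. They share a Gaussian multiple-access channel, and the first can talk to the second over a link of capacity $C_{12}$. The optimal high-SNR distortion tradeoff was found by Lapidoth and Tinguely for $C_{12}=0$ and by Bross and Laufer for $C_{12}=\infty$. We determine it for every finite $C_{12}$ and all fixed powers, in the regime where both normalized distortions vanish with the noise variance $N$. The tradeoff is $d_1d_2\sim(1-\rho^2)N/G$, where $G$ is an explicit one-dimensional minimum. For equal powers, $G=2P(1+\varrho)$ with $\frac{1+\varrho}{1-\varrho}=2^{2C_{12}}\frac{1+\rho}{1-\rho}$. The converse bound is valid at every SNR. It rests on a sharp inequality for the entropy of a sum of two vectors with bounded mutual information. For $C_{12}=\infty$ we also give the entire distortion region at every SNR.
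\end{abstract}

\section{Introduction and Problem Statement}

This paper concerns the source-channel coding problem of Bross and Laufer \cite{BL}. A receiver wants to estimate both components of a Gaussian source from the output of a Gaussian multiple-access channel (MAC). Each component is available to one encoder, and a one-way conference lets the encoders coordinate their inputs. The question is how much a conference of given capacity reduces the distortions.

Boldface letters denote $n$-vectors, $|\cdot|$ is the Euclidean norm, and logarithms are binary. We write $\bar\alpha=1-\alpha$ and $x^+=\max\{x,0\}$. The power and the conditional entropy power of a random $n$-vector are
\[
\|\bv X\|^2=\frac1n\E|\bv X|^2,\qquad
\EP(\bv X|W)=\frac{1}{2\pi e}\,2^{\frac2n h(\bv X|W)} .
\]
By the maximum-entropy property of the Gaussian law, $\EP(\bv X|W)\le\|\bv X-g(W)\|^2$ for every function $g$.

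The source pairs $(S_{1,k},S_{2,k})$ are independent and identically distributed (IID) centered Gaussians with unit variances and correlation $\rho$. The channel is used once per source pair, and its output is
\[
\bv Y=\bv X_1+\bv X_2+\bv Z,
\]
where $\bv Z$ is white Gaussian noise of variance $N$, independent of the source. Throughout, $0<\rho<1$ and $P_1,P_2,N>0$. A code of length $n$ consists of a conference message $W=f(\bv S_1)$ taking at most $2^{nC_{12}}$ values, inputs
\[
\bv X_1=\varphi_1(\bv S_1),\qquad \bv X_2=\varphi_2(\bv S_2,W),\qquad \|\bv X_\nu\|^2\le P_\nu,
\]
and estimates $\hat{\bv S}_\nu(\bv Y)$, $\nu=1,2$. As in \cite{BL}, $C_{12}=\infty$ means that Encoder~2 knows $\bv S_1$.

\medskip
{\it Definition 1:} A pair $(d_1,d_2)$ is {\it achievable} if some sequence of codes, with lengths tending to infinity, has $\limsup\|\bv S_\nu-\hat{\bv S}_\nu\|^2\le d_\nu$ for $\nu=1,2$.
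\medskip

The achievable pairs form a closed set, the distortion region.

Lapidoth and Tinguely \cite{LT} studied $C_{12}=0$. They showed that optimal pairs with $N/d_1\to0$ and $N/d_2\to0$ satisfy
\begin{equation}\label{eq:form}
d_1d_2\sim\frac{(1-\rho^2)N}{P_1+P_2+2\varrho\sqrt{P_1P_2}}
\end{equation}
with $\varrho=\rho$. Bross and Laufer extended the vector-quantizer of \cite{LT} to conferencing encoders. Their Theorem~3 gives \eqref{eq:form} with $\varrho=1$ when $C_{12}=\infty$. Their necessary condition does not involve $C_{12}$, so it cannot distinguish a finite conference from an unlimited one.

For independent messages, the capacity region with conferencing is due to Willems \cite{Willems} and, for the Gaussian channel, to Bross, Lapidoth and Wigger \cite{BLW}. Later necessary conditions for correlated sources without a conference appear in \cite{LW,GGY}. Yu, Li and Chen \cite{YLC} gave inner and outer bounds for sources with a common part, a model that includes $C_{12}=\infty$. To our knowledge, the value of $\varrho$ for $0<C_{12}<\infty$ has not been determined.

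The converse in \cite{LT} bounds the correlation of the inputs by the maximal correlation of the sources. This argument fails with a conference, because one shared bit per block can make the inputs fully correlated. Such inputs, however, produce an output of small entropy. We therefore bound the entropy of the output directly.

The results are the following.
\begin{itemize}
\item A necessary condition that depends on $C_{12}$ and holds at every SNR (Theorem~\ref{th:nec}).
\item The exact constant in \eqref{eq:form}, with an error term, for every finite $C_{12}$ and all fixed $P_1,P_2$, when both distortions vanish (Theorem~\ref{th:high}). This is the main result.
\item A constant-factor loss for source-channel separation in that regime, for equal powers (Corollary~\ref{cor:sep}).
\item The entire distortion region for $C_{12}=\infty$ at every SNR (Theorem~\ref{th:inf}).
\end{itemize}
For finite $C_{12}$ we do not determine the region at finite SNR, nor its asymptotics when one distortion stays bounded away from zero. Remarks~\ref{rem:fixed} and~\ref{rem:thm1} point out two statements of \cite{BL} that need correction. All numbering of \cite{BL} refers to its arXiv version.

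Section~II states the results, and Sections III--VI prove the four theorems in order.

\section{Main Results}

\subsection{Necessary condition}

For $0<\alpha<1$ let
\begin{equation}\label{eq:gamma}
m(\alpha)=\sqrt{1-4\alpha\bar\alpha(1-\rho^2)},\qquad
\gamma(\alpha)=\frac{1-m(\alpha)}{1+m(\alpha)} .
\end{equation}
Note that $\rho\le m(\alpha)<1$. Define
\begin{equation}\label{eq:G}
G=\min_{0<\alpha<1}\ \frac{P_1/\alpha+P_2/\bar\alpha}{1+2^{-2C_{12}}\gamma(\alpha)} .
\end{equation}
The minimum is attained, since the ratio is continuous and diverges at both endpoints. Let $R_{S_1,S_2}$ be the rate-distortion function of the source under two individual distortion constraints.

\begin{theorem}\label{th:nec}
Let $0\le C_{12}<\infty$. Every achievable pair satisfies
\begin{equation}\label{eq:nec}
R_{S_1,S_2}(d_1,d_2)\le\frac12\log\Bigl(2+\frac GN\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:prod}
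d_1d_2\ge\frac{(1-\rho^2)N}{G+2N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:nec}.
\end{IEEEproof}

\begin{remark}\label{rem:G}
At $C_{12}=0$, Lemma~\ref{lem:split} below gives $G=P_1+P_2+2\rho\sqrt{P_1P_2}$. The numerator in \eqref{eq:G} has minimum $(\sqrt{P_1}+\sqrt{P_2})^2$, the received power under full cooperation. Since $0<\gamma<1$, the constant $G$ is strictly below this value for every finite $C_{12}$, and increases to it as $C_{12}\to\infty$.
\end{remark}

\begin{remark}
Besides the size of $W$, the proof uses only that $\bv X_\nu$ is a function of $(\bv S_\nu,W)$ and that $I(\bv S_1;\bv S_2|W)\le I(\bv S_1;\bv S_2)$. Both facts hold for the transcript of a two-way, multi-round conference. Indeed, each message is a function of one source and the earlier messages, so conditioning on it cannot increase the mutual information. Theorem~\ref{th:nec} thus covers such conferences, with $C_{12}$ replaced by the total rate.
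\end{remark}

\subsection{Superposition scheme}

Our sufficient condition adds a common digital layer to an arbitrary code.

\begin{theorem}\label{th:layer}
Suppose that $(d_1,d_2)$ is achieved with powers $(p_1,p_2)$ and conference capacity $C'\in\{0,\infty\}$ by codes satisfying $\|\bv X_1+\bv X_2\|^2\le v$. Let $c_1,c_2\ge0$ and
\[
R=\frac12\log\Bigl(1+\frac{(c_1+c_2)^2}{v+N}\Bigr).
\]
Then $(2^{-2R}d_1,\,d_2)$ is achievable with powers $(p_1+c_1^2,\,p_2+c_2^2)$ and conference capacity $C'+R$.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:layer}.
\end{IEEEproof}

The parts of this scheme are known. Sending the conference message coherently goes back to \cite{Willems}, and using it to refine the description of $\bv S_1$ is the idea of the scheme in \cite{BL}. Wyner--Ziv refinement of a source-channel code is used, for example, in \cite{RFZ}.

\subsection{High-SNR asymptotics with a finite conference}

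Let $d_2^*(d_1,N)$ be the least $d_2$ for which $(d_1,d_2)$ is achievable.

\begin{theorem}\label{th:high}
Fix $0<\rho<1$, $P_1,P_2>0$ and $0\le C_{12}<\infty$. As $\eta=d_1+N/d_1$ tends to zero,
\begin{equation}\label{eq:high}
d_1\,d_2^*(d_1,N)=\frac{(1-\rho^2)N}{G}\,\bigl(1+O(\eta)\bigr).
\end{equation}
The implied constant depends only on $\rho,P_1,P_2,C_{12}$.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:high}.
\end{IEEEproof}

By \eqref{eq:prod}, $\eta\to0$ along every family of achievable pairs in which both distortions vanish. So the theorem covers the whole high-resolution regime at fixed powers.

\begin{corollary}\label{cor:sym}
If $P_1=P_2=P$ and $C_{12}<\infty$, then $G=2P(1+\varrho)$, where
\begin{equation}\label{eq:wyner}
\frac12\log\frac{1+\varrho}{1-\varrho}=\frac12\log\frac{1+\rho}{1-\rho}+C_{12}.
\end{equation}
As $N\to0$, the least $d$ for which $(d,d)$ is achievable satisfies
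\[
d^2\sim\frac{N}{4P}\Bigl(1-\rho^2+2^{-2C_{12}}(1-\rho)^2\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
The choice $\alpha=1/2$ minimizes the numerator in \eqref{eq:G} and maximizes the denominator, and $\gamma(1/2)=\frac{1-\rho}{1+\rho}$. This gives \eqref{eq:wyner}. For the second claim use \eqref{eq:prod}, and apply \eqref{eq:high} with $d_1^2=(1+\epsilon)(1-\rho^2)N/G$ for arbitrary $\epsilon>0$.
\end{IEEEproof}

{\it Discussion:} The quantity $\frac12\log\frac{1+\rho}{1-\rho}$ is Wyner's common information of the source \cite{XLC}. With equal powers, the encoders therefore gain as much received power as Gaussian inputs whose common information exceeds that of the source by exactly $C_{12}$. For $\rho=1/2$ and a conference of half a bit, $\varrho=5/7$.

\begin{remark}\label{rem:fixed}
Sections VIII and IX of \cite{BL} assert that, at fixed $C_{12}$, pairs are achievable whose effective correlation in \eqref{eq:form} tends to one. By \eqref{eq:prod} and Remark~\ref{rem:G}, this is impossible. Those computations omit the constraint on the sum of the two private rates.
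\end{remark}

\subsection{Source-channel separation}

Separation scheme~1 of \cite{BL} compresses the two components separately, at a rate pair $(R_1,R_2)$ in the capacity region of the MAC with conferencing. By \cite{BLW}, such a pair satisfies, for some $\beta_1,\beta_2\in[0,1]$,
\begin{align}
2^{2(R_1+R_2-C_{12})}&\le1+(\bar\beta_1P_1+\bar\beta_2P_2)/N,\label{eq:s1}\\
2^{2(R_1+R_2)}&\le1+\bigl(P_1+P_2+2\sqrt{\beta_1\beta_2P_1P_2}\bigr)/N.\label{eq:s2}
\end{align}

\begin{corollary}\label{cor:sep}
Let $P_1=P_2=P$. In the regime of Theorem~\ref{th:high}, the product $d_1d_2$ of separation scheme~1 exceeds the optimum asymptotically by a factor of at least
\[
\frac{1+2^{-2C_{12}}}{1+2^{-2C_{12}}\frac{1-\rho}{1+\rho}}>1 .
\]
\end{corollary}
\begin{IEEEproof}
Add \eqref{eq:s1} and \eqref{eq:s2} and use $2\sqrt{\beta_1\beta_2}\le\beta_1+\beta_2$. This gives $(1+2^{-2C_{12}})2^{2(R_1+R_2)}\le2+4P/N$. The source code needs $2^{2(R_1+R_2)}\ge(1-\rho^2)/(d_1d_2)$. Compare with \eqref{eq:high} and Corollary~\ref{cor:sym}.
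\end{IEEEproof}

\subsection{The distortion region with an unlimited conference}

For $0\le Q\le P_2$ put $\Pi(Q)=(\sqrt{P_1}+\sqrt{P_2-Q})^2$ and
\begin{align*}
\delta_1(Q)&=\frac{N+Q}{N+Q+\Pi(Q)},\\
\delta_2(Q)&=\frac{(1-\rho^2)N}{N+Q}
+\delta_1(Q)\left[\left(\rho-\frac{\sqrt{(1-\rho^2)\,Q\,\Pi(Q)}}{N+Q}\right)^{\!+}\right]^2 .
\end{align*}

\begin{theorem}\label{th:inf}
Let $C_{12}=\infty$. For every $N>0$, a pair $(d_1,d_2)$ is achievable if and only if $d_1\ge\delta_1(Q)$ and $d_2\ge\delta_2(Q)$ for some $Q\in[0,P_2]$.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:inf}.
\end{IEEEproof}

Here $Q$ is the power of the part of $\bv X_2$ that cannot be predicted from $\bv S_1$. The converse uses the same two cuts as \cite{BL}, but evaluates both on a single error covariance matrix. The optimal scheme is uncoded transmission with at most one digital layer. A similar hybrid was shown to be optimal for the broadcast problem in \cite{TDS}.

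\begin{remark}\label{rem:thm1}
Theorem~1 of \cite{BL} in effect restricts $Q$ to $[0,(1-\rho^2)P_2]$, and this range is too small. Take $\rho=1/2$, $P_1=P_2=2$, $N=1$ and $C_{12}=\infty$. That theorem requires $d_2\ge3/10$, whereas the uncoded inputs $X_1=\sqrt{3/2}\,S_1$ and $X_2=\sqrt{8/3}\,(S_2-S_1/2)$ give $d_2=1/4$. Our proofs use no result of \cite{BL}.
\end{remark}

\section{Proof of Theorem~\ref{th:nec}}\label{sec:nec}

The key inequality says that two vectors with limited mutual information cannot be close to each other while their average has large entropy.

\begin{lemma}\label{lem:key}
Let $\bv A,\bv B$ be square-integrable random $n$-vectors, let $W$ take finitely many values, and let $0<\alpha<1$. Suppose that $\bv Y=\alpha\bv A+\bar\alpha\bv B$ has the form $\bv Y_0+\bv Z$, where $\bv Z$ is white Gaussian of positive variance and independent of $(\bv Y_0,W)$. If
\begin{equation}\label{eq:hyp}
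I(\bv A;\bv B|W)\le\frac n2\log\frac1{1-\rho^2},
\end{equation}
then
\begin{equation}\label{eq:key}
\gamma(\alpha)\,\EP(\bv Y|W)\le\alpha\bar\alpha\,\|\bv A-\bv B\|^2 .
\end{equation}
\end{lemma}

The proof combines two known devices. One is the noisy auxiliary vector of Ozarow's converse for multiple descriptions \cite{Ozarow}. The other is the triangular transport map used by Knothe \cite{Knothe} for the Brunn--Minkowski inequality and by Rioul \cite{Rioul} for the entropy power inequality. We use the map to dilate $\bv Y$ before adding the noise, and this is what makes the constant sharp. A related lower bound on $\|\bv A-\bv B\|$ under a mutual information constraint, with one marginal Gaussian, is in \cite{BWO}.

\begin{IEEEproof}
Write $s^2=\EP(\bv Y|W)$, $m=m(\alpha)$ and $\gamma=\gamma(\alpha)$. Let $\kappa,\tau>0$ be parameters.

{\it Step 1: Dilation.} Given $W$, each $Y^k=(Y_1,\dots,Y_k)$ has a positive, bounded, continuous density and a finite second moment. Its log-density is therefore integrable. Let $p_k$ and $F_k$ be the conditional density and distribution function of $Y_k$ given $(Y^{k-1},W)$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put
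\[
\xi_k=\Phi^{-1}\bigl(F_k(Y_k|Y^{k-1},W)\bigr).
\]
Then $\xi_k$ is standard Gaussian, so $\|\boldsymbol\xi\|^2=1$. As a function of $Y_k$, it has the continuous derivative
\[
t_k=p_k(Y_k|Y^{k-1},W)/\phi(\xi_k)>0 .
\]
Since $\E\log t_k=\frac12\log(2\pi e)-h(Y_k|Y^{k-1},W)$,
\begin{equation}\label{eq:logt}
\frac1n\sum_{k=1}^n\E\log t_k=-\log s .
\end{equation}

Let $\tilde{\bv Y}=\bv Y+\kappa\boldsymbol\xi$. For fixed $(Y^{k-1},W)$, the map $Y_k\mapsto\tilde Y_k$ is an increasing bijection of the real line with derivative $1+\kappa t_k$. By induction, $(\tilde Y^{k-1},W)$ and $(Y^{k-1},W)$ determine each other. A one-dimensional change of variables gives
\[
h(\tilde Y_k|\tilde Y^{k-1},W)=h(Y_k|Y^{k-1},W)+\E\log(1+\kappa t_k).
\]
The function $x\mapsto\log(1+\kappa2^x)$ is convex. By Jensen's inequality and \eqref{eq:logt}, the last term averages over $k$ to at least $\log(1+\kappa/s)$. Hence
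\[
\EP(\tilde{\bv Y}|W)\ge(s+\kappa)^2 .
\]

{\it Step 2: The auxiliary vector.} Let $\bv T=\tilde{\bv Y}+\sqrt\tau\,\bv Z'$, where $\bv Z'$ is standard Gaussian and independent of everything else. The conditional entropy power inequality \cite[Ch.~2]{EGK} gives
\begin{equation}\label{eq:epi}
\EP(\bv T|W)\ge\EP(\tilde{\bv Y}|W)+\tau\ge(s+\kappa)^2+\tau .
\end{equation}
Also $\|\bv T-\bv Y\|^2=\kappa^2+\tau$. Since $\tilde{\bv Y}$ is a function of $(\bv A,\bv B,W)$, we have $\EP(\bv T|\bv A,\bv B,W)=\tau$. In particular, all entropies of $\bv T$ below are finite.

From $I(\bv A;\bv B,\bv T|W)\ge I(\bv A;\bv T|W)$ and the chain rule,
\begin{align*}
I(\bv A;\bv B|W)&\ge I(\bv A;\bv T|W)-I(\bv A;\bv T|\bv B,W)\\
&=h(\bv T|W)-h(\bv T|\bv A,W)-h(\bv T|\bv B,W)+h(\bv T|\bv A,\bv B,W).
\end{align*}
Now $\EP(\bv T|\bv A,W)\le\|\bv T-\bv A\|^2$, and likewise for $\bv B$. With \eqref{eq:hyp} and \eqref{eq:epi}, this yields
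\begin{equation}\label{eq:product}
(1-\rho^2)\,\tau\bigl((s+\kappa)^2+\tau\bigr)\le\|\bv T-\bv A\|^2\,\|\bv T-\bv B\|^2 .
\end{equation}

{\it Step 3: Choice of the parameters.} By the arithmetic-geometric mean inequality and $\bv Y=\alpha\bv A+\bar\alpha\bv B$,
\begin{align*}
2\sqrt{\alpha\bar\alpha}\,\|\bv T-\bv A\|\,\|\bv T-\bv B\|
&\le\alpha\|\bv T-\bv A\|^2+\bar\alpha\|\bv T-\bv B\|^2\\
&=\|\bv T-\bv Y\|^2+\alpha\bar\alpha\|\bv A-\bv B\|^2 .
\end{align*}
The unknown correlation between $\boldsymbol\xi$ and $\bv A-\bv B$ has canceled. Insert \eqref{eq:product} and $4\alpha\bar\alpha(1-\rho^2)=1-m^2$ to get
\[
\alpha\bar\alpha\|\bv A-\bv B\|^2\ge
\sqrt{(1-m^2)\,\tau\bigl((s+\kappa)^2+\tau\bigr)}-\tau-\kappa^2 .
\]
Take $\tau=\frac{1-m}{2m}(s+\kappa)^2$. The square root equals $\frac{1-m^2}{2m}(s+\kappa)^2$, so the right-hand side is
\[
\frac{1-m}{2}(s+\kappa)^2-\kappa^2 .
\]
Finally take $\kappa=\gamma s$. Then $s+\kappa=2s/(1+m)$, and the last expression equals $\gamma s^2$.
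\end{IEEEproof}

\medskip
We now prove the theorem. Fix a code and $0<\alpha<1$. We attach the channel noise to the input of larger weight:
\[
(\bv A,\bv B)=
\begin{cases}
\bigl((\bv X_1+\bv Z)/\alpha,\ \bv X_2/\bar\alpha\bigr),&\alpha\ge1/2,\\[2pt]
\bigl(\bv X_1/\alpha,\ (\bv X_2+\bv Z)/\bar\alpha\bigr),&\alpha<1/2.
\end{cases}
\]
In both cases $\alpha\bv A+\bar\alpha\bv B$ is the channel output $\bv Y$. The noise is independent of the sources and $W$ is a function of $\bv S_1$, so data processing gives
\[
I(\bv A;\bv B|W)\le I(\bv S_1;\bv S_2|W)=I(\bv S_1;\bv S_2)-I(W;\bv S_2)\le\frac n2\log\frac1{1-\rho^2}.
\]
Thus Lemma~\ref{lem:key} applies. Since $I(W;\bv Y)\le nC_{12}$, we also have $\EP(\bv Y|W)\ge2^{-2C_{12}}\EP(\bv Y)$. Therefore
\begin{align*}
\bigl(1+2^{-2C_{12}}\gamma(\alpha)\bigr)\EP(\bv Y)
&\le\|\bv Y\|^2+\alpha\bar\alpha\|\bv A-\bv B\|^2\\
&=\alpha\|\bv A\|^2+\bar\alpha\|\bv B\|^2\\
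&\le P_1/\alpha+P_2/\bar\alpha+2N .
\end{align*}
At the minimizing $\alpha$ in \eqref{eq:G}, this gives $\EP(\bv Y)\le G+2N$. Hence
\[
I(\bv S_1,\bv S_2;\bv Y)=h(\bv Y)-h(\bv Z)\le\frac n2\log\Bigl(2+\frac GN\Bigr).
\]
By the converse to the rate-distortion theorem, the left-hand side is at least $n$ times $R_{S_1,S_2}$ at the distortions of the code. Passing to the limit along a sequence of codes proves \eqref{eq:nec}. The Shannon lower bound $R_{S_1,S_2}(d_1,d_2)\ge\frac12\log\frac{1-\rho^2}{d_1d_2}$ then gives \eqref{eq:prod}. \hfill\IEEEQEDopen

\section{Proof of Theorem~\ref{th:layer}}\label{sec:layer}

We use the direct part of the Wyner--Ziv theorem for general alphabets.

\begin{proposition}[Wyner \cite{Wyner}]\label{prop:wz}
Let $(A,B)$ be a pair of square-integrable random $k$-vectors. Let $U-A-B$ be a Markov chain, let $\psi(U,B)$ be a square-integrable estimate of $A$, and let $r>I(U;A|B)$ and $\epsilon>0$. Consider $L$ IID copies of $(A,B)$. For all large $L$, the copies of $A$ can be encoded into at most $2^{Lr}$ values so that a decoder knowing the copies of $B$ attains mean squared error at most $\E|A-\psi(U,B)|^2+\epsilon$ per copy.
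\end{proposition}

\subsection{Coding scheme}

We may assume $c=c_1+c_2>0$. Fix $\epsilon>0$ and $0<R'<R''<R$. Choose $0<\theta<1$ with
\begin{equation}\label{eq:theta}
R''<\frac12\log\Bigl(1+\frac{\theta^2c^2}{v+N}\Bigr).
\end{equation}
Fix one of the given codes, of length $k$ and with distortions at most $d_\nu+\epsilon$. Use it on $L$ consecutive blocks, and let $n=kL$. Call its inputs $\bv X_\nu'$, and call $\bv S_\nu'$ the estimates that it would form from $\bv Y'=\bv X_1'+\bv X_2'+\bv Z$.

{\bf Refinement.} Let $A$ and $B$ be corresponding blocks of $\bv S_1$ and $\bv S_1'$. Put $d=d_1+\epsilon$, and let $U$ be $A$ plus independent white Gaussian noise of variance $q=d/(2^{2R'}-1)$. Then
\[
I(U;A|B)\le h(U-B)-h(U-A)\le\frac k2\log\Bigl(1+\frac dq\Bigr)=kR' .
\]
The estimate $B+\frac d{d+q}(U-B)$ has error at most $dq/(d+q)=2^{-2R'}d$ per sample. For large $L$, Proposition~\ref{prop:wz} gives an index $M=M(\bv S_1)$ with at most $2^{nR''}$ values, such that $\bv S_1$ can be estimated from $(M,\bv S_1')$ with distortion at most $2^{-2R'}d+\epsilon$.

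{\bf Encoding.} Draw codewords $\bv V(j)$ independently and uniformly on the sphere of radius $\sqrt n$. Encoder~1 sends $M$ over the conference, and Encoder~$\nu$ transmits $\bv X_\nu'+\theta c_\nu\bv V(M)$. The output is $\bv Y=\theta c\bv V(M)+\bv Y'$.

{\bf Reconstruction.} The receiver picks the index $\hat M$ of the codeword at the smallest angle to $\bv Y$ and subtracts $\theta c\bv V(\hat M)$. It then runs the decoder of the given code, followed by the Wyner--Ziv decoder. Finally it projects each of its two estimates onto the centered ball of radius $\sqrt{2n}$.

\subsection{Error probability and expected distortion}

The decoding analysis is the nearest-neighbor argument of \cite{Lapidoth}. The tuple $(M,\bv X_1',\bv X_2',\bv Y')$ is independent of the codebook, so $\bv V(M)$ is uniform on the sphere and independent of this tuple. Consequently $\frac1n\langle\bv V(M),\bv X_\nu'\rangle$ and $\frac1n\langle\bv V(M),\bv Y'\rangle$ have mean square $O(1/n)$. By the law of large numbers over the blocks, $|\bv Y'|^2/n$ converges in probability to a constant at most $v+N$. The cosine of the angle between $\bv Y$ and $\bv V(M)$ therefore converges in probability to a constant at least
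\[
\theta c\big/\sqrt{\theta^2c^2+v+N}.
\]

Given $(M,\bv Y)$, every other codeword is uniform on the sphere. For $0<x<1$, its cosine with $\bv Y$ is at least $x$ with probability $(1-x^2)^{n/2}2^{o(n)}$ \cite{Shannon}. By \eqref{eq:theta} and the union bound, $\Pr[\hat M\ne M]\to0$. Hence there are deterministic codebooks along which
\[
\Pr[\hat M\ne M]+\frac1n\sum_{\nu=1}^2\E\bigl|\langle\bv V(M),\bv X_\nu'\rangle\bigr|\longrightarrow0 .
\]
If $c_\nu>0$, Encoder~$\nu$ then uses power at most $p_\nu+\theta^2c_\nu^2+o(1)$, which is admissible for large $L$. If $c_\nu=0$, its input is unchanged.

Let $\mathcal E$ be the event that $\hat M\ne M$ or $\max_\nu|\bv S_\nu|^2>2n$. Its probability tends to zero. Outside $\mathcal E$, the receiver recovers $(M,\bv Y')$ and the projections do not increase the errors. On $\mathcal E$, the squared error per sample is at most $2|\bv S_\nu|^2/n+4$. This bound has bounded second moment, so $\mathcal E$ contributes $o(1)$ by the Cauchy--Schwarz inequality.

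Thus $\bigl(2^{-2R'}(d_1+\epsilon)+\epsilon,\ d_2+\epsilon\bigr)$ is achievable. Let $\epsilon\to0$ and $R'\to R$. \hfill\IEEEQEDopen

\section{Proof of Theorem~\ref{th:high}}\label{sec:high}

Since $N\le\eta^2$, the lower bound in \eqref{eq:high} follows from \eqref{eq:prod}. For the upper bound, we first show that $G$ is the received power of a suitable split between a private layer and a common layer.

\begin{lemma}\label{lem:split}
There are $q_1,q_2>0$ and $c_1,c_2\ge0$ with $q_\nu^2+c_\nu^2=P_\nu$ such that $v=q_1^2+q_2^2+2\rho q_1q_2$ satisfies
\[
v+(c_1+c_2)^2=2^{2C_{12}}v=G .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Gamma=2^{2C_{12}}$ and $\ell(\alpha)=\frac{1+m(\alpha)}2=\frac1{1+\gamma(\alpha)}$. By \eqref{eq:gamma}, $\ell(\alpha)$ is the unique solution exceeding $\max\{\alpha,\bar\alpha\}$ of
\begin{equation}\label{eq:ell}
\Bigl(\frac\ell\alpha-1\Bigr)\Bigl(\frac\ell{\bar\alpha}-1\Bigr)=\rho^2 .
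\end{equation}
The arithmetic-geometric mean inequality gives $(\ell/\alpha-1)q_1^2+(\ell/\bar\alpha-1)q_2^2\ge2\rho q_1q_2$. Together with the Cauchy--Schwarz inequality, this shows that for all $\alpha$ and all $q_\nu,c_\nu\ge0$,
\begin{equation}\label{eq:two}
\frac{q_1^2}{\alpha}+\frac{q_2^2}{\bar\alpha}\ge(1+\gamma(\alpha))v,\qquad
\frac{c_1^2}{\alpha}+\frac{c_2^2}{\bar\alpha}\ge(c_1+c_2)^2 .
\end{equation}
The first is an equality when $(\ell/\alpha-1)q_1^2=(\ell/\bar\alpha-1)q_2^2$. The second is an equality when $(c_1,c_2)$ is a multiple of $(\alpha,\bar\alpha)$.

For $t>0$ take $(q_1,q_2)=(t,1)$, and define $\alpha_t\in(0,1)$ by
\[
\alpha_t(1+\rho/t)=\bar\alpha_t(1+\rho t).
\]
The common value exceeds $\max\{\alpha_t,\bar\alpha_t\}$ and solves \eqref{eq:ell}, so it is $\ell(\alpha_t)$. Take $(c_1,c_2)=\sqrt{(\Gamma-1)v}\,(\alpha_t,\bar\alpha_t)$. Then $v+(c_1+c_2)^2=\Gamma v$, and both parts of \eqref{eq:two} are equalities at $\alpha=\alpha_t$.

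The ratio $(q_1^2+c_1^2)/(q_2^2+c_2^2)$ is continuous in $t$. As $t\to0$ we have $\alpha_t\to0$ and $v\to1$, so the ratio tends to $0$. As $t\to\infty$ we have $\bar\alpha_t\to0$ and $v\sim t^2$, so it tends to $\infty$. Choose $t$ for which the ratio is $P_1/P_2$, and scale all four numbers by a common factor so that $q_\nu^2+c_\nu^2=P_\nu$. Adding the two parts of \eqref{eq:two} gives
\[
P_1/\alpha+P_2/\bar\alpha\ge(\Gamma+\gamma(\alpha))v
\]
for all $\alpha$, with equality at $\alpha_t$. By \eqref{eq:G}, $G=\Gamma v$.
\end{IEEEproof}

\begin{remark}
This calculation also shows that Lemma~\ref{lem:key} is sharp for every $\alpha$. Take $W$ constant, $\bv A=q_1\bv S_1/\alpha$ and $\bv B=q_2\bv S_2/\bar\alpha$, with $q_1,q_2>0$ giving equality in the first part of \eqref{eq:two}. Both sides of \eqref{eq:key} then equal $\gamma(\alpha)v$.
\end{remark}

The private layer is the vector-quantizer of Lapidoth and Tinguely. We state their result in terms of $e_\nu=2^{-2R_\nu}$.

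\begin{proposition}[{\cite[Theorem IV.4]{LT}}]\label{prop:lt}
Let $e_1,e_2\in(0,1)$ and $\tilde\rho=\rho\sqrt{(1-e_1)(1-e_2)}$. Suppose that
\begin{align}
\frac1{e_\nu}&<\frac{q_\nu^2}{N}+\frac1{1-\tilde\rho^2},\qquad\nu=1,2,\label{eq:lt1}\\
\frac N{e_1e_2}&<\frac{q_1^2+q_2^2+2\tilde\rho q_1q_2+N}{1-\tilde\rho^2}.\label{eq:lt2}
\end{align}
With powers $(q_1^2,q_2^2)$ and no conference, every pair satisfying
\[
d_1>e_1\frac{1-\rho^2(1-e_2)}{1-\tilde\rho^2},\qquad
d_2>e_2\frac{1-\rho^2(1-e_1)}{1-\tilde\rho^2}
\]
is achievable.
\end{proposition}

Both fractions are less than one, so $(e_1,e_2)$ itself is achievable.

Take $q_\nu,c_\nu,v$ from Lemma~\ref{lem:split}. The rate $R$ of Theorem~\ref{th:layer} satisfies
\[
1\le2^{2R}=\frac{G+N}{v+N}\le\frac Gv=2^{2C_{12}} .
\]
For $0<\epsilon\le1$ set
\[
e_1=2^{2R}d_1,\qquad e_2=(1+\epsilon)\frac{(1-\rho^2)N}{v\,e_1}.
\]
The four numbers $e_1$, $e_2$, $N/e_1$ and $N/e_2$ are $O(\eta)$, uniformly in $\epsilon$. So for small $\eta$ we have $e_\nu<1$, condition \eqref{eq:lt1} holds, and $\tilde\rho=\rho-O(\eta)$. The right-hand side of \eqref{eq:lt2} is then at least $(1-K\eta)v/(1-\rho^2)$, for a constant $K>0$ independent of $\epsilon$. Its left-hand side is $v/\bigl((1+\epsilon)(1-\rho^2)\bigr)$. Hence \eqref{eq:lt2} holds with $\epsilon=2K\eta$ once $\eta$ is small, and $(e_1,e_2)$ is achievable with powers $(q_1^2,q_2^2)$ and no conference.

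We may assume that these codes have centered inputs. Subtracting the means does not increase the powers, and the receiver can add the means back. The maximal correlation between the vectors $\bv S_1$ and $\bv S_2$ is $\rho$ \cite{Wit,LT}: centered real functions $g_\nu(\bv S_\nu)$ satisfy $\E[g_1g_2]\le\rho\sqrt{\E g_1^2\,\E g_2^2}$. Apply this to each coordinate of the inputs and sum, using the Cauchy--Schwarz inequality. The result is $\|\bv X_1+\bv X_2\|^2\le v$.

Theorem~\ref{th:layer} now shows that $(d_1,e_2)$ is achievable with powers $(P_1,P_2)$ and conference capacity $R\le C_{12}$. Finally,
\[
d_1e_2=(1+2K\eta)\,\frac{(1-\rho^2)N}{v}\cdot\frac{v+N}{G+N}
=\frac{(1-\rho^2)N}{G}\bigl(1+O(\eta)\bigr).
\]
This proves \eqref{eq:high}. \hfill\IEEEQEDopen

\section{Proof of Theorem~\ref{th:inf}}\label{sec:inf}

Write $\bv S_2=\rho\bv S_1+\sqrt{1-\rho^2}\,\bv S_\perp$, so that $\bv S_1$ and $\bv S_\perp$ are independent standard Gaussian vectors. For a given code, let $\bv E_1$ and $\bv E_2$ be the errors of the conditional means of $\bv S_1$ and $\bv S_\perp$ given $\bv Y$. Define the $2\times2$ matrix $\sf K$ by $K_{ij}=\frac1n\E\langle\bv E_i,\bv E_j\rangle$. Then ${\sf K}\preceq{\sf I}$, and the maximum-entropy bound gives
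\begin{equation}\label{eq:detK}
I(\bv S_1,\bv S_\perp;\bv Y)\ge-\frac n2\log\det{\sf K}.
\end{equation}
The left-hand side is finite, so $\sf K$ is invertible. We can therefore write ${\sf K}^{-1}={\sf I}+{\sf J}/N$ with ${\sf J}\succeq0$. Put $Q=J_{22}$. Matrix inversion gives
\[
\frac{K_{12}}{K_{11}}=-\frac{J_{12}}{N+Q},\qquad
K_{22}-\frac{K_{12}^2}{K_{11}}=\frac N{N+Q}.
\]
The distortions of the best decoder are $\Delta_1=\|\bv E_1\|^2$ and $\Delta_2=\|\rho\bv E_1+\sqrt{1-\rho^2}\,\bv E_2\|^2$, that is,
\begin{equation}\label{eq:dist}
\Delta_1=\frac{1+Q/N}{\det({\sf I}+{\sf J}/N)},\qquad
\Delta_2=\frac{(1-\rho^2)N}{N+Q}+\Delta_1\Bigl(\rho-\frac{\sqrt{1-\rho^2}\,J_{12}}{N+Q}\Bigr)^2 .
\end{equation}

\subsection{Necessity}

Let $Q_0=\|\bv X_2-\E[\bv X_2|\bv S_1]\|^2$, so $0\le Q_0\le P_2$. Then $\EP(\bv Y|\bv S_1)\le N+Q_0$. Since $\bv E_1$ and $\bv S_\perp-\bv E_2$ are functions of $(\bv S_1,\bv Y)$, we also have
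\[
\EP(\bv S_\perp|\bv S_1,\bv Y)\le\Bigl\|\bv E_2-\frac{K_{12}}{K_{11}}\bv E_1\Bigr\|^2=\frac N{N+Q}.
\]
These two bounds give
\[
\frac n2\log\Bigl(1+\frac QN\Bigr)\le I(\bv S_\perp;\bv Y|\bv S_1)\le\frac n2\log\Bigl(1+\frac{Q_0}N\Bigr),
\]
so $Q\le Q_0$.

The vector $\bv X_1+\E[\bv X_2|\bv S_1]$ has power at most $\Pi(Q_0)$ and is orthogonal to $\bv X_2-\E[\bv X_2|\bv S_1]$. The function $\Pi(x)+x=P_1+P_2+2\sqrt{P_1(P_2-x)}$ is decreasing. Hence $\|\bv X_1+\bv X_2\|^2\le\Pi(Q)+Q$, and \eqref{eq:detK} yields
\[
1+\frac{J_{11}+Q}{N}+\frac{\det{\sf J}}{N^2}=\det({\sf I}+{\sf J}/N)\le1+\frac{\Pi(Q)+Q}{N}.
\]
By \eqref{eq:dist}, $\Delta_1\ge\delta_1(Q)$. Since $\det{\sf J}\ge0$, the same display gives $J_{11}\le\Pi(Q)$, and so $J_{12}\le\sqrt{Q\,\Pi(Q)}$. Substituting into \eqref{eq:dist} gives $\Delta_2\ge\delta_2(Q)$.

This holds for every code, with its own $Q\in[0,P_2]$. For a sequence of codes, pass to a subsequence along which $Q$ converges and use the continuity of $\delta_1$ and $\delta_2$.

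\subsection{Sufficiency}

Fix $Q\in[0,P_2]$, write $\Pi=\Pi(Q)$, and set
\[
\lambda=\sqrt{P_1/\Pi},\qquad
a=\min\Bigl\{\sqrt\Pi,\ \frac{\rho(N+Q)}{\sqrt{(1-\rho^2)Q}}\Bigr\},
\]
with $a=\sqrt\Pi$ if $Q=0$. Note that $\lambda^2\Pi=P_1$ and $\bar\lambda^2\Pi=P_2-Q$. Start with the uncoded inputs
\[
\bv X_1=\lambda a\,\bv S_1,\qquad \bv X_2=\bar\lambda a\,\bv S_1+\sqrt Q\,\bv S_\perp .
\]
For them $J_{11}=a^2$, $J_{12}=a\sqrt Q$ and $J_{22}=Q$.

If $a=\sqrt\Pi$, then \eqref{eq:dist} equals $(\delta_1(Q),\delta_2(Q))$ and we are done. Otherwise the squared term vanishes both in \eqref{eq:dist} and in $\delta_2(Q)$, so
\[
\Delta_1=\frac{N+Q}{N+Q+a^2},\qquad\Delta_2=\delta_2(Q).
\]
Apply Theorem~\ref{th:layer} with $C'=\infty$, $v=a^2+Q$ and $(c_1,c_2)=\sqrt{\Pi-a^2}\,(\lambda,\bar\lambda)$. The total powers are $P_1$ and $P_2$. The first distortion is multiplied by $(N+Q+a^2)/(N+Q+\Pi)$ and becomes $\delta_1(Q)$. \hfill\IEEEQEDopen

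\end{document}
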